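# A short proof of linear convergence for the regularized Jacobi method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kallio, Ruszczyński and Salo showed that their regularized Jacobi method minimizes the augmented Lagrangian of a linear program at a linear rate, with a ratio determined by the constraint matrix and a stepsize parameter. We give a short, self-contained proof of this theorem under their assumptions: the matrix has no zero columns and no singleton rows. No rank condition, uniqueness or strict complementarity is needed. The variables that run into a bound are handled by rounding their steps in a single scalar product. The resulting ratio is never larger than the original one and is best possible in terms of the same data. As in the original proof, the estimate is obtained for all sufficiently late iterations. An example shows that this restriction cannot be removed.

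*Keywords:* Linear Programming, Augmented Lagrangians, Jacobi Method, Gradient Projection, Rate of Convergence.

## 1. Introduction

The purpose of this paper is to simplify the convergence theory of a parallel method for the linear program

$$\min c^Tx\quad\text{subject to}\quad Ax=b,\quad l\le x\le u, \tag{1.1}$$

where $A$ is an $m\times n$ matrix. The method, due to Kallio, Ruszczyński and Salo [7], minimizes the augmented Lagrangian of (1.1) by under-relaxed Jacobi steps governed by a parameter $\mu\in(0,2)$. Their main result [7, Theorem 2] is that the optimality gap $\Delta_\nu$ satisfies

$$\Delta_{\nu+1}\le(1-\mu^*\lambda/\theta)^2\,\Delta_\nu . \tag{1.2}$$

Here $\lambda$ and $\theta$ depend on $A$ alone, and $\mu^*\le\mu$ is defined through an auxiliary equation. The range of $\nu$ is left implicit in their statement, and their proof treats all sufficiently large $\nu$.

Under the same assumptions we shall prove that, for all sufficiently large $\nu$,

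$$\Delta_{\nu+1}\le\big[\max(1-\mu\lambda/\theta,\ \mu-1)\big]^2\,\Delta_\nu . \tag{1.3}$$

This implies (1.2) for every $\mu\in(0,2)$.

The difficulty lies with the variables whose steps are cut short by a bound. Without strict complementarity, one cannot assume that this stops happening. In [7] the variables are divided into two classes by a threshold, one class is eliminated by inverting an auxiliary matrix, and the threshold is tuned to balance several eigenvalue estimates. We replace that construction by one inequality, (5.7) below, in which each shortened step is rounded to a full step or to no step.

Section 2 fixes notation and reviews earlier work, and Section 3 states the method. The proof occupies Sections 4 and 5 and uses no result from the works cited. Section 6 shows that the ratio in (1.3) is attained, and that neither (1.2) nor (1.3) need hold from the first iteration.

## 2. Preliminaries

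Let $A_j$ be the $j$th column of $A$ and $M_i$ the number of nonzeros in its $i$th row. As in [7], no column is zero and no row has $M_i=1$. The multiplier $\pi\in R^m$ and the penalty $\rho>0$ are fixed throughout. The task is to minimize

$$\Lambda(x)=c^Tx+\pi^T(b-Ax)+\frac\rho2\|b-Ax\|^2$$

over the nonempty box $l\le x\le u$. For finite bounds, as in [7], a minimizer exists. We also allow infinite bounds, provided that a minimizer exists.

The gradient of $\Lambda$ is the reduced cost $\bar c(x)=c-A^T\pi-\rho A^T(b-Ax)$. Let $\hat x$ be a minimizer and $\hat c=\bar c(\hat x)$. Since $\Lambda$ is quadratic, with $e=A(x-\hat x)$ we have

$$\bar c(x)=\hat c+\rho A^Te,\qquad \Lambda(x)-\Lambda(\hat x)=\hat c^T(x-\hat x)+\frac\rho2\|e\|^2 . \tag{2.1}$$

Optimality of $\hat x$ gives

$$\hat x_j=l_j\ \text{ if }\hat c_j>0,\qquad \hat x_j=u_j\ \text{ if }\hat c_j<0. \tag{2.2}$$

The method will turn out to be a scaled form of gradient projection [5]. Tappenden, Richtárik and Büke [11] study a similar link between augmented Lagrangian decomposition and parallel coordinate descent. Three approaches to linear convergence of such methods are therefore relevant.

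The first uses error bounds, following Luo and Tseng [10], or Polyak–Łojasiewicz inequalities, following Karimi, Nutini and Schmidt [8]. Once such an inequality has been established, a linear rate follows quickly. The ratios have recently been improved by Kong, Jiang and He [9] and by Cortild and Ketels [3]. They still do not yield (1.2) for small $\mu$, as we explain at the end of Section 5.

The second assumes strong convexity. Taylor, Hendrickx and Glineur [13] found the exact ratio in that case, and it has the same form as (1.3). However, $\Lambda$ is not strongly convex when the columns of $A$ are dependent, as they are whenever $n>m$.

The third was developed for iterative soft-thresholding by Hale, Yin and Zhang [6] and by Bredies and Lorenz [2]. It combines nonexpansiveness with the observation that certain variables become constant after finitely many steps. Our Section 4 follows this pattern. The rate theorems of [2, 6] then require either a rank condition or strict complementarity.

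The only earlier proof of (1.2) in full generality that we know is that of [7]. We retain three of its ideas: tracking the residual $e$, freezing the variables with $\hat c_j\ne0$, and viewing a projected step as a shortened one. Enclosing such steps between their extreme cases is familiar from polytopic models of saturation in control theory [12]. Our contribution is to use this device in a scalar product with the *new* residual, where it loses nothing in the ratio.

## 3. Outline of the method

The stepsizes of [7] are based on the weighted row counts

$$N_j=\frac{1}{\|A_j\|^2}\sum_{i=1}^m M_i a_{ij}^2 .$$

Our assumptions give $N_j\ge2$.

**The Regularized Jacobi Method.** Choose $\mu\in(0,2)$ and $x^0$ with $l\le x^0\le u$. For $\nu=0,1,\dots$ perform the following steps simultaneously for all $j$.

*Step 1.* Put $d_j=\bar c_j(x^\nu)/(\rho\|A_j\|^2)$. Let $\zeta_j$ be the largest number in $[0,1]$ such that $\xi_j=x_j^\nu-\zeta_jd_j$ belongs to $[l_j,u_j]$.

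*Step 2.* Put $\tau_j=\min(1,\mu/(\zeta_jN_j))$, with $\tau_j=1$ if $\zeta_j=0$, and set $x_j^{\nu+1}=x_j^\nu+\tau_j(\xi_j-x_j^\nu)$.

Together these steps give $x_j^{\nu+1}=x_j^\nu-\min(\zeta_j,\mu/N_j)\,d_j$. Since $\mu/N_j<1$, the variable moves by $-(\mu/N_j)d_j$ unless it meets a bound first, in which case it stops there. Writing $[\,\cdot\,]_{l_j}^{u_j}$ for projection onto $[l_j,u_j]$, we obtain

$$x_j^{\nu+1}=\Big[x_j^\nu-\frac{w_j}{\rho}\,\bar c_j(x^\nu)\Big]_{l_j}^{u_j},\qquad w_j=\frac{\mu}{N_j\|A_j\|^2}. \tag{3.1}$$

We shall use only this form of the method. The optimality gap is $\Delta_\nu=\Lambda(x^\nu)-\min_{l\le x\le u}\Lambda(x)$.

## 4. Convergence

Sparsity enters through the following inequality, a transposed form of [7, Lemma 1].

**Lemma 1.** *For every $y\in R^m$,*

$$\sum_{j=1}^n w_j(A_j^Ty)^2\le\mu\|y\|^2 .$$

**Proof.** By the Cauchy–Schwarz inequality,

$$w_j(A_j^Ty)^2\le w_j\Big(\sum_i M_ia_{ij}^2\Big)\sum_{i:\,a_{ij}\ne0}\frac{y_i^2}{M_i}=\mu\sum_{i:\,a_{ij}\ne0}\frac{y_i^2}{M_i}.$$

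When we sum over $j$, row $i$ occurs $M_i$ times. ∎

Convergence now follows by the standard Fejér monotonicity argument (see [1]).

**Theorem 1.** *Under the assumptions of Section 2, the sequence $\{x^\nu\}$ converges to a minimizer $\hat x$. If $\hat c_j\neq0$, then $x_j^\nu=\hat x_j$ for all sufficiently large $\nu$.*

**Proof.** At first let $\hat x$ be any minimizer. Put $e^\nu=A(x^\nu-\hat x)$ and $\|z\|_w^2=\sum_j z_j^2/w_j$. By (2.2), $\hat x$ is a fixed point of (3.1). Projection onto an interval does not increase distances, so (2.1) gives

$$|x_j^{\nu+1}-\hat x_j|\le|x_j^\nu-\hat x_j-w_jA_j^Te^\nu| .$$

Square, divide by $w_j$, sum over $j$ and apply Lemma 1:

$$\|x^{\nu+1}-\hat x\|_w^2\le\|x^\nu-\hat x\|_w^2-(2-\mu)\|e^\nu\|^2 . \tag{4.1}$$

Thus $\{x^\nu\}$ is bounded and $e^\nu\to0$, whence $\bar c(x^\nu)\to\hat c$.

If $\hat c_j>0$, then eventually $\bar c_j(x^\nu)\ge\hat c_j/2$. From then on, each iteration decreases $x_j^\nu$ by at least $w_j\hat c_j/(2\rho)$ or places it at $l_j=\hat x_j$. It therefore reaches $\hat x_j$ and stays there. The case $\hat c_j<0$ is symmetric.

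Now (2.1) shows that $\Delta_\nu\to0$, so every accumulation point of $\{x^\nu\}$ is a minimizer. Take one of them as $\hat x$ in the argument above. By (4.1), the whole sequence converges to it. ∎

## 5. Speed of convergence

Following [7], let $\lambda$ be the least positive eigenvalue occurring among the matrices $BB^T$, where $B$ ranges over the nonempty column submatrices of $A$, and let $\theta=\max_jN_j\|A_j\|^2$. Put

$$\kappa=\lambda/\theta,\qquad r=\max(1-\mu\kappa,\ \mu-1). \tag{5.1}$$

Taking $B=A_j$ shows that $0<\kappa\le1/2$, and hence $0<r<1$.

We first estimate the effect of full steps in a set $S$ of variables.

**Lemma 2.** *Let $S\subseteq\{1,\dots,n\}$ and $H_S=\sum_{j\in S}w_jA_jA_j^T$. Then*

$$\|(I-H_S)v\|\le r\|v\|\quad\text{for all } v\in V=\operatorname{span}\{A_j:j\in S\}.$$

**Proof.** We may assume that $S$ is nonempty. Let $B=(A_j)_{j\in S}$, so that $V$ is the range of $BB^T$. From $w_j\ge\mu/\theta$ and Lemma 1 we obtain, for $y\in V$,

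$$\mu\kappa\|y\|^2\le\frac\mu\theta\,y^TBB^Ty\le y^TH_Sy\le\mu\|y\|^2 .$$

The symmetric matrix $I-H_S$ maps $V$ into itself, and its eigenvalues on $V$ therefore lie in $[1-\mu,\,1-\mu\kappa]\subseteq[-r,r]$. ∎

**Theorem 2.** *Under the assumptions of Section 2, for every $\mu\in(0,2)$ and every starting point in the box there is $\bar\nu$ such that*

$$\Delta_{\nu+1}\le r^2\Delta_\nu\quad\text{for all }\nu\ge\bar\nu . \tag{5.2}$$

*Moreover, there is $\alpha\in(\mu,2)$ with $2-\alpha=\mu^*\lambda/\theta$, where $\mu^*=\min(\mu,1-\mu/\alpha)$, and for any such $\alpha$,*

$$r^2\le(1-\mu^*\lambda/\theta)^2<1. \tag{5.3}$$

**Proof.** Let $\hat x=\lim x^\nu$ and $e^\nu=A(x^\nu-\hat x)$. A bound different from $\hat x_j$ is visited by $x_j^\nu$ only finitely often. Together with Theorem 1, this gives $\bar\nu$ such that, for all $\nu\ge\bar\nu$,

$$x_j^\nu=\hat x_j\quad\text{whenever }\ \hat c_j\ne0\ \text{ or }\ x_j^\nu\in\{l_j,u_j\}. \tag{5.4}$$

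By (2.1), $\Delta_\nu=\frac\rho2\|e^\nu\|^2$ for these $\nu$. Fix $\nu\ge\bar\nu$ and write $e=e^\nu$, $v=e^{\nu+1}$. We must show that $\|v\|\le r\|e\|$.

Let $J=\{j:x_j^{\nu+1}\ne\hat x_j\}$, so that $v\in\operatorname{span}\{A_j:j\in J\}$. The iteration can be written as

$$x_j^{\nu+1}=x_j^\nu-t_jw_jA_j^Te,\qquad 0\le t_j\le1,\qquad t_j=1\ \text{ for } j\in J. \tag{5.5}$$

Indeed, if $\hat c_j\ne0$, then by (5.4) $j\notin J$ and we may take $t_j=0$. If $\hat c_j=0$, the step in (3.1) before projection is $-w_jA_j^Te$, and projection can only shorten it. For $j\in J$ it is not shortened, because by (5.4) $x_j^{\nu+1}$ is not at a bound.

By (5.5), $v=e-\sum_jt_jw_jA_jA_j^Te$. Taking the scalar product with $v$ gives

$$\|v\|^2=v^Te-\sum_{j=1}^n t_j\beta_j,\qquad \beta_j=w_j(A_j^Tv)(A_j^Te). \tag{5.6}$$

Put $S=J\cup\{j:\beta_j<0\}$. Then $t_j\beta_j\ge\beta_j$ for $j\in S$, and $t_j\beta_j\ge0$ for $j\notin S$. Since $S\supseteq J$, Lemma 2 applies to $v$. Hence

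$$\|v\|^2\le v^Te-\sum_{j\in S}\beta_j=e^T(I-H_S)v\le r\,\|e\|\,\|v\|. \tag{5.7}$$

This proves (5.2).

It remains to compare the constants. The continuous function $\alpha\mapsto2-\alpha-\mu^*\kappa$ is positive at $\alpha=\mu$ and negative at $\alpha=2$, so it has a zero in $(\mu,2)$. At any such zero,

$$1-\mu\kappa\le1-\mu^*\kappa\qquad\text{and}\qquad\mu-1<\alpha-1=1-\mu^*\kappa<1 .$$

Thus $0<r\le1-\mu^*\kappa<1$, which gives (5.3). ∎

**Remark.** The old residual $e$ need not lie in the span of the columns indexed by $S$, but the new residual $v$ does. The symmetry of $H_S$ lets us apply $I-H_S$ to $v$ in (5.7). This is why very short steps need no separate treatment.

The rate for the iterates follows as in [7, Theorem 3], now with the ratio $r$.

**Theorem 3.** *Under the assumptions of Theorem 2 there is a constant $C$ such that the limit $\hat x$ satisfies*

$$\|x^\nu-\hat x\|\le Cr^\nu,\qquad\nu=0,1,2,\dots$$

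**Proof.** For $\nu\ge\bar\nu$, (5.5) and (5.7) give

$$|x_j^{\nu+1}-x_j^\nu|\le w_j\|A_j\|\,\|e^{\bar\nu}\|\,r^{\nu-\bar\nu}.$$

Sum the geometric series from $\nu$ onwards, and enlarge the constant to cover the finitely many $\nu<\bar\nu$. ∎

We can now make the comparison with [3, 9] precise. In the variables $(\rho N_j)^{1/2}\|A_j\|x_j$, iteration (3.1) is gradient projection with stepsize $\mu$, and the gradient is 1-Lipschitz by Lemma 1. Suppose that a subgradient Polyak–Łojasiewicz inequality with constant $\kappa$ has been verified; in Example 1 below no larger constant is valid. For $\mu\le1$, [9, Theorem 3] then gives the ratio $(1+2\mu\kappa)^{-1}$, and [3, Theorem 4.1] gives $(1+\mu\kappa)^{-2}$. The latter is exact for the general composite class considered there.

Both ratios exceed $(1-\mu\kappa)^2$. For $\mu\le1/2$ this is the value that (1.2) requires, since $\alpha>1$ then forces $\mu^*=\mu$.

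## 6. Examples

**Example 1: the ratio $r^2$ is attained.** Given any $\kappa\in(0,1/2]$ and $\mu\in(0,2)$, let

$$A=\begin{pmatrix}\sqrt\kappa&-\sqrt\kappa&0&0\\ \sqrt{1-\kappa}&\sqrt{1-\kappa}&0&0\\ 0&0&1&1\end{pmatrix},$$

with $b=0$, $c=0$, $\pi=0$ and the box $[-1,1]^4$. Every column has unit length and $N_j=2$, so $\theta=2$. The positive eigenvalues of the matrices $BB^T$ are $2\kappa$, $1$, $2-2\kappa$ and $2$. Hence $\lambda/\theta=\kappa$.

Before projection, the iteration multiplies $x^\nu$ by $I-\frac\mu2A^TA$. From $x^0=(1,-1,0,0)$ we get $x^\nu=(1-\mu\kappa)^\nu x^0$. From $x^0=(0,0,1,1)$ we get $x^\nu=(1-\mu)^\nu x^0$. For one of these starting points, $\Delta_{\nu+1}=r^2\Delta_\nu>0$ for all $\nu$. No smaller ratio depending only on $\mu$ and $\lambda/\theta$ is therefore possible.

**Example 2: early iterations must be excluded.** Let $A=(1,\,-1)$, $b=0$, $c=(1,1)$, $\pi=0$ and $\rho=1$. Take the box $[0,T]^2$ and $x^0=(T,T)$. Then $\lambda=1$ and $\theta=2$ for every $T$. As long as $\nu\mu\le2T$,

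$$x^\nu=(T-\nu\mu/2)\,(1,1),\qquad\Delta_\nu=2T-\nu\mu .$$

For each fixed $\nu$, the quotient $\Delta_{\nu+1}/\Delta_\nu$ tends to $1$ as $T\to\infty$. So (1.2), like (1.3), can hold in general only for $\nu\ge\bar\nu$, and $\bar\nu$ cannot be bounded in terms of $A$ and $\mu$ alone. Gladin and Ibodova [4] exhibit a similar effect for cyclic coordinate descent.

## 7. Conclusions

The linear convergence theorem of [7] follows from the Cauchy–Schwarz inequality, the monotonicity estimate (4.1), one eigenvalue bound and the rounding step (5.7). The parameters $\alpha$ and $\mu^*$ are needed only to compare the result with the original statement.

The same argument gives the exact worst-case ratio for late iterations in terms of $\mu$ and $\kappa=\lambda/\theta$. This ratio is smallest at $\mu=2/(1+\kappa)$, where it equals $\big((1-\kappa)/(1+\kappa)\big)^2$.
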